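\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}

\newcommand{\N}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Regret}{\textnormal{\textsc{Regret}}}

\begin{document}
\title{A Short Proof of Efficient Q-learning in Metric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{titlepage}
\maketitle
\begin{abstract}
Optimistic Q-learning on an $\epsilon$-net of size $N$ has regret $O(\sqrt{H^4NT\log(NT/p)}+\epsilon T)$ with probability $1-p$, over $T$ steps of an episodic Markov Decision Process with horizon $H$ and a Lipschitz optimal $Q$ function [Song, Sun'19]. The known proof follows the tabular analysis [Jin, Allen-Zhu, Bubeck, Jordan'18]: it expands each table entry as a weighted average of its history and relies on three estimates for the weights. We give a simpler, self-contained proof of the same bound for the same algorithm, with explicit constants. The weights never appear. Clearing the denominator of the learning rate turns the update into a telescoping identity, and this one identity gives both optimism and the bound on the accumulated error. The only probabilistic tool is the Azuma-Hoeffding inequality for unweighted sums.
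\end{abstract}
\thispagestyle{empty}
\end{titlepage}

\section{Introduction}

Q-learning \cite{wd92} is a basic model-free method in Reinforcement Learning. Jin, Allen-Zhu, Bubeck and Jordan \cite{jabj18} proved that, with an exploration bonus and the learning rate $\alpha_t=(H+1)/(H+t)$, it has $\sqrt T$-type regret in tabular Markov Decision Processes (MDPs) of horizon $H$. Song and Sun \cite{ss19} extended this to metric state-action spaces. Their algorithm, \emph{Net-based Q-learning} (\textsc{NbQl}), stores one table entry per step for each point of an $\epsilon$-net. Its regret is $\widetilde O(H^2T^{(d+1)/(d+2)})$ in covering dimension $d$.

Both proofs expand an entry that has been updated $t$ times as an average of its $t$ targets, with weights $\alpha_t^i=\alpha_i\prod_{j=i+1}^t(1-\alpha_j)$. They then use the three estimates of \cite[Lemma 4.1]{jabj18}:
\begin{align}\label{eq:weights}
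\frac1{\sqrt t}\le\sum_{i=1}^t\frac{\alpha_t^i}{\sqrt i}\le\frac2{\sqrt t},\qquad
\sum_{i=1}^t(\alpha_t^i)^2\le\frac{2H}t,\qquad
\sum_{t=i}^\infty\alpha_t^i=1+\frac1H .
\end{align}
The first controls the bonuses and the second controls the noise, which yields a lower and an upper bound on every entry at every time. The third is applied after summing the upper bounds and regrouping a double sum over episodes. The closest later result is that of Dong, Van Roy and Zhou \cite{dvz19}, who treat aggregated states with a slightly different update and also rely on Eq.~\eqref{eq:weights}. The same expansion underlies the analyses of adaptive partitions \cite{sby19,ck20} and of gap-dependent regret \cite{yyd21,zzx25}. Zhang, Zhou and Ji \cite{zzj20} obtain uniform weights by updating in stages, but this changes the algorithm, and their proof still regroups a double sum.

In this work, we prove the theorem of \cite{ss19} without expanding the update. If $e_t=(1-\alpha_t)e_{t-1}+\alpha_ty_t$, then multiplying by $H+t$ gives
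\begin{align}\label{eq:step}
t\,e_t-(t-1)\,e_{t-1}+H\,e_t=(H+1)\,y_t .
\end{align}
We take $e_t$ to be the error of one table entry and sum Eq.~\eqref{eq:step} in two ways. Summing from the last time the error was at least half the current bonus bounds the error below by a square, which proves optimism. Summing from the start bounds the total error. These two sums replace the weights, all three estimates in Eq.~\eqref{eq:weights}, the entrywise upper bound, and the regrouping. To our knowledge, this analysis of the update is new.

Several ingredients are borrowed. Backward induction for optimism, indexing the noise by visits, and a recursion that loses a factor $1+1/H$ per step come from \cite{jabj18}. Allowing optimism to fail by $2\epsilon$ per remaining step comes from \cite{ss19}. Writing regret as a sum of action gaps is the performance difference identity \cite{kl02}, used for Q-learning in \cite{yyd21}. Rescaling a recursion so that it telescopes is familiar from stochastic gradient methods (e.g., \cite{lsb12}), and going back to the last crossing of a level is familiar from the analysis of Lindley's queueing recursion \cite{l52}. We prove everything we use, apart from the Azuma-Hoeffding inequality.

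\section{Preliminaries}

We work in the setting of \cite{ss19}. An episodic MDP has state space $\cS$, action space $\cA$ and horizon $H$. Playing $a$ in state $x$ at step $h$ earns the reward $r_h(x,a)\in[0,1]$ and leads to a state drawn from $\P_h(\cdot|x,a)$. All functions and policies are taken to be measurable. Let $V_h^\pi(x)$ be the expected reward that a policy $\pi$ collects in steps $h,\dots,H$ starting from $x$. The optimal values lie in $[0,H]$ and are given by $V_{H+1}^*=0$ and
\begin{align*}
Q_h^*(x,a)=r_h(x,a)+\E_{x'\sim\P_h(\cdot|x,a)}[V_{h+1}^*(x')],\qquad V_h^*(x)=\sup_{a\in\cA}Q_h^*(x,a).
\end{align*}

Let $D$ be a metric on $\cS\times\cA$. An $\epsilon$-net is a set $\N_\epsilon\subseteq\cS\times\cA$ that has a point within distance $\epsilon$ of every state-action pair. We fix a finite $\epsilon$-net and write $N=|\N_\epsilon|$. If the covering dimension is $d$, a smallest net has $N\le\epsilon^{-d}$.

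\begin{assumption}[Lipschitz $Q^*$]\label{assum:lipschitz}
For all $h\in[H]$ and $z,z'\in\cS\times\cA$, we have $|Q_h^*(z)-Q_h^*(z')|\le D(z,z')$.
\end{assumption}

There are $K$ episodes and $T=HK$ steps. In episode $k$, an adversary who may see the past picks the initial state $x_1^k$, and the learner follows a policy $\pi_k$. The quantity to be bounded is
\begin{align*}
\Regret=\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(x_1^k).
\end{align*}

We need concentration only in the following form.

\begin{lemma}[Azuma-Hoeffding inequality \cite{h63,a67}]\label{lem:azuma}
If $X_1,\dots,X_m$ is a martingale difference sequence with $|X_i|\le L$, then for every $\gamma>0$,
\begin{align*}
\Pr\Big[\,|X_1+\dots+X_m|>L\sqrt{8m\gamma}\,\Big]\le2\exp(-4\gamma).
\end{align*}
\end{lemma}

{\bf Notations.} We write $[n]=\{1,\dots,n\}$. Logarithms are natural, and $\widetilde O$ hides logarithmic factors. Given a failure probability $p$ and a constant $c$, we put
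\begin{align*}
\gamma=\log(NT/p),\qquad B=c\sqrt{H^3\gamma},\qquad \alpha_t=\frac{H+1}{H+t}.
\end{align*}

\section{Algorithm}

Algorithm~\ref{alg:main} restates \textsc{NbQl}. The map $\phi:\cS\times\cA\to\N_\epsilon$ sends each pair to a nearest net point. The metric enters the proof only through the following consequence of Assumption~\ref{assum:lipschitz}:
\begin{align}\label{eq:net}
|Q_h^*(x,a)-Q_h^*(\phi(x,a))|\le\epsilon\qquad\text{for all }x,a,h.
\end{align}
For each step $h$, the algorithm stores a table $Q_h$ and visit counts $n_h$, both indexed by $\N_\epsilon$. As in \cite{ss19}, state values are computed from the current table when they are needed:
\begin{align}\label{eq:V}
V_h(x)=\min\Big\{H,\ \max_{a\in\cA}Q_h(\phi(x,a))\Big\}\quad\text{for }h\in[H],\qquad V_{H+1}=0.
\end{align}

\begin{algorithm}[ht]
\caption{Net-based Q-learning \cite{ss19}}\label{alg:main}
\begin{algorithmic}[1]
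\State $Q_h(z)\gets H$ and $n_h(z)\gets0$ for all $h\in[H]$ and $z\in\N_\epsilon$
\For{$k=1,\dots,K$}
  \State Observe $x_1$
  \For{$h=1,\dots,H$}
    \State Play $a_h\in\arg\max_aQ_h(\phi(x_h,a))$ and observe $x_{h+1}$
    \State $z\gets\phi(x_h,a_h)$; \ $n_h(z)\gets n_h(z)+1$; \ $t\gets n_h(z)$
    \State $Q_h(z)\gets(1-\alpha_t)Q_h(z)+\alpha_t\big(r_h(x_h,a_h)+V_{h+1}(x_{h+1})+B/\sqrt t\big)$ \label{line:update}
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Let $Q_h^k$ and $V_h^k$ denote $Q_h$ and $V_h$ at the start of episode $k$, with $k=K+1$ for their final values. Let $(x_h^k,a_h^k)$ be the pair played at step $h$ of episode $k$, and let $z_h^k=\phi(x_h^k,a_h^k)$. The table $Q_h$ changes only at step $h$, after the action is chosen. So Line~\ref{line:update} reads the value $V_{h+1}^k(x_{h+1}^k)$, and $\pi_k$ is the greedy policy for $Q_1^k,\dots,Q_H^k$. Ties may be broken by any rule fixed at the start of the episode.

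\section{Analysis}

This section proves the main theorem of \cite{ss19} in the following explicit form.

\begin{theorem}[main result; Theorem 4.1 of \cite{ss19}]\label{thm:main}
Fix any $c\ge4$. Under Assumption~\ref{assum:lipschitz}, for all $p\in(0,1)$ and $\epsilon\in[0,1]$, with probability at least $1-p$, Algorithm~\ref{alg:main} satisfies
\begin{align*}
\Regret\le13c\sqrt{H^4NT\gamma}+12\epsilon T.
\end{align*}
In particular, if $N\le\epsilon^{-d}$ and $\epsilon=T^{-1/(d+2)}$, then $\Regret\le\widetilde O\big(H^2T^{\frac{d+1}{d+2}}\big)$.
\end{theorem}

For a finite MDP, taking $\N_\epsilon=\cS\times\cA$ and $\epsilon=0$ also recovers \cite[Theorem 1]{jabj18}.

The proof uses two lemmas. The first is deterministic and describes a single table entry. In it, $e_t$ stands for the error after $t$ updates, $u_t$ for the error inherited from the next step, and $\xi_t$ for the noise.

\begin{lemma}\label{lem:entry}
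Let $n\ge0$ and $0\le e_0\le B$. For $t\in[n]$, let
\begin{align*}
e_t=(1-\alpha_t)e_{t-1}+\alpha_t\big(u_t+\xi_t+B/\sqrt t\big),
\end{align*}
where $u_t\ge0$ and
\begin{align}\label{eq:noise}
\Big|\sum_{i=s+1}^t\xi_i\Big|\le B\sqrt{\frac{t-s}{H+1}}\qquad\text{for all }0\le s<t\le n.
\end{align}
Then:
\begin{align*}
\mathrm{Lower~bound:}\quad&e_t\ge0\quad\text{for all }0\le t\le n;\\
\mathrm{Upper~bound:}\quad&\sum_{t=1}^ne_{t-1}\le\Big(1+\frac1H\Big)\Big(\sum_{t=1}^nu_t+4B\sqrt n\Big).
\end{align*}
\end{lemma}

The two bounds are the two sums of Eq.~\eqref{eq:step} described in the introduction; see Appendix~\ref{app:entry}.

Next, define the gap and the noise at step $h$ of episode $k$:
\begin{align*}
g_h^k&=V_h^*(x_h^k)-Q_h^*(x_h^k,a_h^k)\in[0,H],\\
\xi_h^k&=r_h(x_h^k,a_h^k)+V_{h+1}^*(x_{h+1}^k)-Q_h^*(x_h^k,a_h^k)\in[-H,H].
\end{align*}
By the Bellman equation, $\xi_h^k$ has mean zero given the history up to and including $a_h^k$. The sum $\sum_h(g_h^k-\xi_h^k)$ telescopes to $V_1^*(x_1^k)-\sum_hr_h(x_h^k,a_h^k)$. So, writing $\E_k$ for expectation given the history up to and including $x_1^k$,
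\begin{align}\label{eq:gaps}
(V_1^*-V_1^{\pi_k})(x_1^k)=\E_k\Big[\sum_{h=1}^Hg_h^k\Big].
\end{align}
If $N=1$, then every gap is at most $2\epsilon$ by Eq.~\eqref{eq:net}, so $\Regret\le2\epsilon T$. From now on we assume $N\ge2$, which gives $B\ge4H\sqrt{\log2}\ge3H$.

The second lemma is a union bound over applications of Lemma~\ref{lem:azuma}; see Appendix~\ref{app:event}.

\begin{lemma}\label{lem:event}
With probability at least $1-p$, both of the following hold.
\begin{enumerate}
\item[(a)] For all $h\in[H]$ and $z\in\N_\epsilon$, if $k_1<\dots<k_n$ are the episodes with $z_h^k=z$, then the sequence $\xi_t=\xi_h^{k_t}$ satisfies Eq.~\eqref{eq:noise}.
\item[(b)] $\Regret\le\sum_{h=1}^H\sum_{k=1}^Kg_h^k+HB\sqrt K$.
\end{enumerate}
\end{lemma}

\subsection{Regret Analysis}

We work on the event of Lemma~\ref{lem:event}, so the rest of the argument is deterministic. Let $\eta_h=2(H-h+1)\epsilon$, and define the shifted errors
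\begin{align*}
e_h^k(z)=(Q_h^k-Q_h^*)(z)+\eta_h-\epsilon,\qquad f_h^k=(V_h^k-V_h^*)(x_h^k)+\eta_h.
\end{align*}
Then $f_{H+1}^k=0$, and $0\le e_h^1(z)\le3H\le B$ for $h\in[H]$.

The error $e_h^k(z)$ changes only when $z$ is visited at step $h$. Suppose that episode $k$ makes the $t$-th such visit. Adding $\eta_h-\epsilon-Q_h^*(z)$ to both sides of Line~\ref{line:update}, and using $\eta_h=\eta_{h+1}+2\epsilon$, gives
\begin{align}\label{eq:update}
e_h^{k+1}(z)=(1-\alpha_t)\,e_h^k(z)+\alpha_t\big(u_h^k+\xi_h^k+B/\sqrt t\big),
\end{align}
where
\begin{align}\label{eq:u}
u_h^k=f_{h+1}^k+Q_h^*(x_h^k,a_h^k)-Q_h^*(z_h^k)+\epsilon\ \in\ [\,f_{h+1}^k,\ f_{h+1}^k+2\epsilon\,]
\end{align}
by Eq.~\eqref{eq:net}. Eq.~\eqref{eq:update} is the recursion of Lemma~\ref{lem:entry}. Hence that lemma applies to every entry of step $h$, provided that $f_{h+1}^k\ge0$ for all $k$.

\begin{claim}[bounding $f$]\label{cla:f}
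For all $h\in[H+1]$ and $k\in[K]$, we have $f_h^k\ge0$.
\end{claim}

\begin{proof}
The claim holds for step $H+1$. If it holds for step $h+1$, the lower bound of Lemma~\ref{lem:entry} gives $e_h^k(z)\ge0$ for all $k$ and $z$. With Eq.~\eqref{eq:net}, this yields
\begin{align*}
Q_h^k(\phi(x,a))\ge Q_h^*(\phi(x,a))+\epsilon-\eta_h\ge Q_h^*(x,a)-\eta_h\qquad\text{for all }x,a.
\end{align*}
Take the supremum over $a$. Since also $H\ge V_h^*(x)$, Eq.~\eqref{eq:V} gives $V_h^k(x)\ge V_h^*(x)-\eta_h$.
\end{proof}

\begin{claim}[bounding $g$]\label{cla:g}
The gaps satisfy $\sum_{h=1}^H\sum_{k=1}^Kg_h^k\le12HB\sqrt{NK}+12\epsilon T$.
\end{claim}

\begin{proof}
Write $G_h=\sum_kg_h^k$, $F_h=\sum_kf_h^k$ and $\rho=1+1/H$. The action is greedy, so $V_h^k(x_h^k)\le Q_h^k(z_h^k)$. With Eq.~\eqref{eq:net}, this gives
\begin{align}\label{eq:greedy}
g_h^k+f_h^k=V_h^k(x_h^k)-Q_h^*(x_h^k,a_h^k)+\eta_h\le e_h^k(z_h^k)+2\epsilon.
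\end{align}
Now add the upper bounds of Lemma~\ref{lem:entry} over the $N$ entries of step $h$. Their final visit counts sum to $K$, so by Cauchy-Schwarz the square roots of the counts sum to at most $\sqrt{NK}$. Using Eq.~\eqref{eq:u}, we get
\begin{align*}
\sum_{k=1}^Ke_h^k(z_h^k)\le\rho\big(F_{h+1}+2\epsilon K+4B\sqrt{NK}\big).
\end{align*}
Summing Eq.~\eqref{eq:greedy} over $k$ therefore gives
\begin{align*}
G_h+F_h\le\rho\,(F_{h+1}+C),\qquad\text{where }C=4B\sqrt{NK}+4\epsilon K.
\end{align*}
Multiply by $\rho^{h-1}$ and sum over $h\in[H]$. The terms $F_2,\dots,F_H$ cancel and $F_{H+1}=0$, so
\begin{align*}
\sum_{h=1}^HG_h\le F_1+\sum_{h=1}^H\rho^{h-1}G_h\le C\sum_{h=1}^H\rho^h\le3HC,
\end{align*}
where the first step uses $F_1\ge0$ and $G_h\ge0$, and the last step uses $\rho^H\le3$.
\end{proof}

Since $HB\sqrt{NK}=c\sqrt{H^4NT\gamma}$, Lemma~\ref{lem:event}(b) and Claim~\ref{cla:g} give
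\begin{align*}
\Regret\le13c\sqrt{H^4NT\gamma}+12\epsilon T.
\end{align*}
If $N\le\epsilon^{-d}$ and $\epsilon=T^{-1/(d+2)}$, then $\sqrt{NT}\le T^{\frac{d+1}{d+2}}=\epsilon T$ and $\gamma\le\log(T^2/p)$. The bound is then $\widetilde O\big(H^2T^{\frac{d+1}{d+2}}\big)$, which completes the proof of Theorem~\ref{thm:main}. \qed

\section{Conclusion}

We reproved the regret bound of Song and Sun from one deterministic lemma about a single table entry, whose two halves follow from the same telescoping identity. The lemma asks only that the noise have small sums over intervals of visits. We have not tried to improve the dependence on $H$, and we leave open whether the argument also shortens the analysis of the Bernstein-type bonuses in \cite{jabj18}.

\begin{thebibliography}{JABJ18}

\bibitem[Azu67]{a67}
Kazuoki Azuma.
Weighted sums of certain dependent random variables.
\emph{T\^ohoku Mathematical Journal}, 19(3):357--367, 1967.

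\bibitem[CK20]{ck20}
Tongyi Cao and Akshay Krishnamurthy.
Provably adaptive reinforcement learning in metric spaces.
In \emph{NeurIPS}, 2020. Corrected version: arXiv:2006.10875.

\bibitem[DVZ19]{dvz19}
Shi Dong, Benjamin Van Roy, and Zhengyuan Zhou.
Provably efficient reinforcement learning with aggregated states.
arXiv:1912.06366, 2019.

\bibitem[Hoe63]{h63}
Wassily Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[JABJ18]{jabj18}
Chi Jin, Zeyuan Allen-Zhu, S\'ebastien Bubeck, and Michael I. Jordan.
Is Q-learning provably efficient?
In \emph{NeurIPS}, 2018. arXiv:1807.03765.

\bibitem[KL02]{kl02}
Sham Kakade and John Langford.
Approximately optimal approximate reinforcement learning.
In \emph{ICML}, 2002.

\bibitem[Lin52]{l52}
Dennis V. Lindley.
The theory of queues with a single server.
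\emph{Proceedings of the Cambridge Philosophical Society}, 48(2):277--289, 1952.

\bibitem[LSB12]{lsb12}
Simon Lacoste-Julien, Mark Schmidt, and Francis Bach.
A simpler approach to obtaining an $O(1/t)$ convergence rate for the projected stochastic subgradient method.
arXiv:1212.2002, 2012.

\bibitem[SBY19]{sby19}
Sean R. Sinclair, Siddhartha Banerjee, and Christina Lee Yu.
Adaptive discretization for episodic reinforcement learning in metric spaces.
\emph{Proceedings of the ACM on Measurement and Analysis of Computing Systems}, 3(3), 2019.

\bibitem[SS19]{ss19}
Zhao Song and Wen Sun.
Efficient model-free reinforcement learning in metric spaces.
arXiv:1905.00475, 2019.

\bibitem[WD92]{wd92}
Christopher J. C. H. Watkins and Peter Dayan.
Q-learning.
\emph{Machine Learning}, 8:279--292, 1992.

\bibitem[YYD21]{yyd21}
Kunhe Yang, Lin F. Yang, and Simon S. Du.
Q-learning with logarithmic regret.
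In \emph{AISTATS}, 2021. arXiv:2006.09118.

\bibitem[ZZJ20]{zzj20}
Zihan Zhang, Yuan Zhou, and Xiangyang Ji.
Almost optimal model-free reinforcement learning via reference-advantage decomposition.
In \emph{NeurIPS}, 2020. arXiv:2004.10019.

\bibitem[ZZX25]{zzx25}
Haochen Zhang, Zhong Zheng, and Lingzhou Xue.
Q-learning with fine-grained gap-dependent regret.
arXiv:2510.06647, 2025.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Omitted Proofs}

\subsection{Proof of Lemma~\ref{lem:entry}}\label{app:entry}

\begin{proof}
Let $y_t=u_t+\xi_t+B/\sqrt t$. Since $1-\alpha_t=(t-1)/(H+t)$, multiplying the recursion by $H+t$ gives Eq.~\eqref{eq:step}. Summing it, we have for all $0\le s\le t\le n$:
\begin{align}\label{eq:sum}
t\,e_t=s\,e_s-H\sum_{i=s+1}^te_i+(H+1)\sum_{i=s+1}^ty_i .
\end{align}

{\bf Lower bound.}
Fix $t\in[n]$ and put $\theta=B/(2\sqrt t)$. Let $s$ be the last index in $[t]$ with $e_s\ge\theta$, or $s=0$ if there is none. In both cases $se_s\ge s\theta$. For each of the $m=t-s$ indices $i$ with $s<i\le t$, we have $e_i<\theta$ and $y_i\ge\xi_i+2\theta$. So Eq.~\eqref{eq:sum} and Eq.~\eqref{eq:noise} give
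\begin{align*}
t\,e_t\ge s\theta-Hm\theta+2(H+1)m\theta-B\sqrt{(H+1)m}
=\theta\Big(\sqrt t-\sqrt{(H+1)m}\Big)^2\ge0,
\end{align*}
where the equality substitutes $s=t-m$ and $B=2\theta\sqrt t$.

{\bf Upper bound.}
We may assume $n\ge1$. Take $s=0$ and $t=n$ in Eq.~\eqref{eq:sum}. Since $e_n\ge0$,
\begin{align*}
\sum_{i=1}^{n-1}e_i\le\Big(1+\frac1H\Big)\sum_{i=1}^ny_i\le\Big(1+\frac1H\Big)\Big(\sum_{i=1}^nu_i+3B\sqrt n\Big),
\end{align*}
where the second step uses Eq.~\eqref{eq:noise} and $\sum_{i=1}^n1/\sqrt i\le2\sqrt n$. Adding $e_0\le B\sqrt n$ finishes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:event}}\label{app:event}

\begin{proof}
For (a), fix $h$ and $z$. For $t\in[K]$, let $\xi_t=\xi_h^{k_t}$ if the $t$-th visit occurs, and $\xi_t=0$ otherwise. The event $\{k_t=k\}$, and on this event the values $\xi_1,\dots,\xi_{t-1}$, are determined before $x_{h+1}^k$ is drawn. Hence $\xi_1,\dots,\xi_K$ is a martingale difference sequence bounded by $H$. Since $c\ge4$ and $H+1\le2H$, we have $H\sqrt{8\gamma}\le B/\sqrt{H+1}$. By Lemma~\ref{lem:azuma}, for each fixed pair $0\le s<t\le K$, the inequality in Eq.~\eqref{eq:noise} fails with probability at most $2\exp(-4\gamma)$. There are at most $NHK^2\le NT^2$ choices of $(h,z,s,t)$.

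For (b), Eq.~\eqref{eq:gaps} shows that $(V_1^*-V_1^{\pi_k})(x_1^k)-\sum_hg_h^k$, for $k\in[K]$, is a martingale difference sequence bounded by $H^2$. Since $H^2\sqrt{8K\gamma}\le HB\sqrt K$, Lemma~\ref{lem:azuma} shows that (b) fails with probability at most $2\exp(-4\gamma)$.

As $N\ge2$, the total failure probability is at most $2(NT^2+1)\big(p/(NT)\big)^4\le p$.
\end{proof}

\end{document}
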